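\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{algorithm}[theorem]{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}

\title{Minimax-Optimal Rates for Chance-Constrained Problems\\
via a Smooth Sample-Based Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pe\~na-Ordieres, Luedtke, and W\"achter proved that the solutions of a smoothed
sample approximation of a chance-constrained problem converge to true solutions.
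We determine the optimal rate of this convergence for nonconvex problems with
single or joint constraints. With $n$ variables and $N$ samples, under quadratic
growth and second-order smoothness, their approximation has error
$O((n/N)^{2/5})$, and no method does better in the worst case. Without smoothing,
the error is at least of order $N^{-1/3}$ on every nondegenerate instance with an
interior solution, however the risk level is tuned. We also give a tuning-free
calibration that finds a feasible, $\gamma$-optimal point from
$O(\gamma^{-2}+n\gamma^{-5/4})$ samples, and we prove a matching lower bound.
The results extend to all growth orders $\kappa\ge2$ and smoothness orders $s\ge1$.
\end{abstract}

\section{Introduction}

We study the chance-constrained problem (CCP)
\begin{equation}\label{eq:ccp}
\min_{x\in X}\ f(x)\quad\text{s.t.}\quad p(x):=\PP\big(C(x,\xi)>0\big)\le\alpha .
\end{equation}
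Here $X\subset\R^n$ is compact, $f$ is continuous, $\alpha\in(0,1)$, and $C$ is
continuous in $x$ and measurable in the random vector $\xi$. A joint constraint
corresponds to $C=\max_{j\le m}C_j$. Nothing is assumed to be convex, and the
distribution of $\xi$ is known only through independent samples.

Pe\~na-Ordieres, Luedtke, and W\"achter \cite{PLW} replace $p$ by a sample average
smoothed with a bandwidth $\eps$. Their convergence theorem \cite[Theorem 3.5]{PLW}
shows that optimal values and solutions are consistent as $N\to\infty$ and
$\eps\to0$. It gives no rate, so it cannot distinguish between bandwidths or show
that smoothing has a statistical benefit. Their experiments suggest such a
benefit: after tuning, the smoothed solutions were cheaper and less variable than
the unsmoothed ones. We prove that the benefit exists and determine its size.

\subsection{Literature Review}

We first discuss results based on uniform estimation of $p$, then results based on
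validation, and finally the statistical ideas on which we build.

Consistency without smoothing is proved in \cite{PAS}. The finite sample theorems
of \cite{LA} and \cite[Theorem 3.13]{PLW} certify the entire sampled feasible
region. With safety margins of order $\gamma$, they need of order
$n\gamma^{-2}\log(1/\gamma)$ samples. The sampling-and-discarding bound for convex
constraints \cite{CG} also multiplies $n$ by $\gamma^{-2}$. For the distance to the
solution, a uniform error $N^{-1/2}$ and quadratic growth give the rate $N^{-1/4}$.
See the H\"older stability theory of \cite{HR}, where Lipschitz stability requires
further restrictions on the perturbed distribution, and \cite{NWG} for
discontinuous objectives.

Lam and Qian \cite{LQ} remove the dimension from the feasibility guarantee by
validating a path of solutions on held-out data. Recent developments include
\cite{DYBS,LWL}. Their optimality guarantees, where available, are relative to the
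chosen candidates or reformulation. Our algorithm uses this two-phase design, and,
like the Gaussian validators in \cite{LQ}, it exploits correlation between
candidates. We bound its error relative to the true problem \eqref{eq:ccp} and show
that the bound is optimal among all methods.

Cube-root rates for discontinuous criteria are due to Kim and Pollard \cite{KP}.
Huang and Sanda \cite{HS} establish them for linear classification under an
estimated probability constraint. The idea that smoothing raises the exponent from
$1/3$ to an optimal $s/(2s+1)$ is due to Horowitz \cite{H92,H93}, for the maximum
score estimator; see \cite{FNZ,MBR} for growing dimension. The exponent
$\kappa/(2\kappa-1)$ is familiar from classification under a margin condition
\cite{T04}. The smoothing results just cited concern a sampled objective with a
linear index. In \eqref{eq:ccp}, the sampled function is a nonlinear, possibly
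nonsmooth constraint, and its error moves the feasible region. We are not aware of
earlier minimax rates in this setting.

\subsection{Our Approach}

We split the error in the constraint into its value at the solution $x^*$ and its
variation around $x^*$. The first part only shifts the risk level. It is a single
number, so it can be estimated at a cost independent of $n$. The second part moves
the solution away from the efficient frontier, and this is the part that smoothing
reduces.

Suppose that the problem has growth of order $\kappa\ge2$ and that the distribution
function of $C(x,\xi)$ has smoothness of order $s\ge1$, as defined in
Section~\ref{sec:setup}. Put
\begin{equation}\label{eq:theta}
\vartheta=\max\Big\{\frac1{2\kappa-1},\ \frac{s}{(2s+1)(\kappa-1)}\Big\},
\qquad\text{so that}\quad \tfrac12<\kappa\vartheta<1 .
\end{equation}
The second term is the larger one exactly when $s>\kappa-1$. Our results are as
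follows.

First, with a suitable bandwidth, every solution of the smoothed problem lies
within $O((n/N)^{\vartheta})$ of $x^*$ (Theorem~\ref{thm:rate}). For $s\le2$ this
concerns the formulation and kernel of \cite{PLW} without modification. Second, a
calibration that knows none of the regularity parameters returns a feasible point
whose conservatism, at confidence $1-O(e^{-u})$, is
\[
O\big(\sqrt{u/N}+(n/N)^{\kappa\vartheta}\big)
\]
(Theorem~\ref{thm:alg}). Its feasibility guarantee holds for every distribution.
Under the hypotheses of \cite[Theorem 3.5]{PLW} alone, it is consistent and
eventually exactly feasible. Third, both rates are minimax optimal, with no
logarithmic gap (Theorem~\ref{thm:minimax}). Finally, the unsmoothed approximation
cannot beat the cube-root rate even if an oracle selects its risk level
(Theorem~\ref{thm:unsmoothed}).

As in \cite[Theorem 3.5]{PLW}, the convergence results concern global solutions.
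The rates need additional quantitative assumptions. Some such assumptions are
unavoidable, since the instances in Theorem~\ref{thm:minimax} satisfy the hypotheses
of that theorem and $\vartheta\to0$ as $\kappa\to\infty$.

Section~\ref{sec:setup} introduces the approximation and the assumptions.
Section~\ref{sec:upper} proves the upper bounds and Section~\ref{sec:lower} the
lower bounds. Section~\ref{sec:summary} concludes.

\section{Approximation and regularity of the CCP}\label{sec:setup}

Let $\|\cdot\|$ be any norm on $\R^n$, and let $S$ be the solution set of
\eqref{eq:ccp}. Write
\[
I_x=\one(C(x,\xi)>0),\quad F(t;x)=\PP(C(x,\xi)\le t),\quad
v(a)=\min\{f(x):x\in X,\ p(x)\le a\},
\]
with $\min\emptyset=\infty$, and $v^*=v(\alpha)$. By Fatou's lemma $p$ is lower
semicontinuous, so finite minima are attained. We call $x\in X$
\emph{$\gamma$-optimal} if
\[
p(x)\le\alpha\quad\text{and}\quad f(x)\le v(\alpha-\gamma).
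\]
The \emph{frontier gap} of $x$ is the risk that could be removed while also
lowering the cost:
\[
R(x)=\sup\big(\{0\}\cup\{p(x)-p(y):y\in X,\ f(y)<f(x)\}\big).
\]
It vanishes at every point that attains some $v(a)$.

\subsection{Smooth approximation of the violation probability}

A kernel is a bounded measurable function $k$ that vanishes outside $[-1,1]$ and
integrates to one. Put $k_\infty=\sup|k|$. For $\eps\ge0$ and an i.i.d.\ sample
$\xi_1,\dots,\xi_N$, define
\[
\Gamma_\eps(y)=\int k(z)\one(y\le\eps z)\,dz,\qquad
\hat p_\eps(x)=1-\frac1N\sum_{i=1}^N\Gamma_\eps(C(x,\xi_i)).
\]
Let $S_{\eps,\delta}$ be the solution set of
\begin{equation}\label{eq:saa}
\min_{x\in X}\ f(x)\quad\text{s.t.}\quad \hat p_\eps(x)\le\delta .
\end{equation}
Since $\hat p_\eps$ is lower semicontinuous, $S_{\eps,\delta}$ is nonempty whenever
\eqref{eq:saa} is feasible. The choice $\eps=0$ gives the unsmoothed approximation.
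For $k\ge0$, the constraint says that the smoothed $(1-\delta)$-quantile is
nonpositive. Thus $k(z)=\frac{15}{16}(1-z^2)^2$ and $\delta=\alpha$ give the
problem solved in \cite{PLW}.

\subsection{Regularity conditions}

The first condition combines Lipschitz continuity with a density bound.

\begin{assumption}\label{as:lip}
The diameter of $X$ is at most $D$, and there is a measurable $\Lambda(\xi)$ such
that
\[
\Lambda_{xy}(\xi):=\max\Big\{1,\frac{|C(x,\xi)-C(y,\xi)|}{\|x-y\|}\Big\}
\le\Lambda(\xi)\qquad\text{for all }x\ne y\text{ in }X .
\]
For some $\rho>0$ and $B\ge1$, all such $x,y$, and all intervals $A$,
\[
\E\big[\Lambda_{xy}^2\one(C(x,\xi)\in A)\big]\le\rho|A|,\qquad
\E\big[\Lambda^2\one(C(x,\xi)\in A)\big]\le B\rho|A| .
\]
\end{assumption}

A deterministic Lipschitz constant, as in \cite{LA,PLW}, and a bounded density give
$B=1$. In general $B$ enters our bounds only through its logarithm.

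\begin{assumption}[Growth of order $\kappa\ge2$]\label{as:growth}
The function $v$ is finite and strictly decreasing on $[\alpha-a_0,\alpha]$ for
some $a_0>0$, and there are $x^*\in X$ and $K>0$ such that
\begin{equation}\label{eq:growth}
\|x-x^*\|\le K\big(R(x)^{1/\kappa}+|p(x)-\alpha|\big)\qquad\text{for all }x\in X .
\end{equation}
\end{assumption}

Strict monotonicity gives the implication
\begin{equation}\label{eq:binding}
0\le a<a_0\ \text{ and }\ f(x)\le v(\alpha-a)\quad\Longrightarrow\quad
p(x)\ge\alpha-a .
\end{equation}
With $a=0$, this and \eqref{eq:growth} show that $S=\{x^*\}$ and $p(x^*)=\alpha$.

For a function $g$ on $[-1,1]$, write $[g]_s\le H$ if some polynomial $P$ of degree
less than $s$ satisfies $|g(t)-P(t)|\le H|t|^s$ on $[-1,1]$. By Taylor's theorem, it
suffices that the derivative of order $\lceil s\rceil$ be bounded by $H$.

\begin{assumption}[Smoothness of order $s\ge1$]\label{as:smooth}
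We have $[F(\cdot;x^*)]_s\le H$, and
$[F(\cdot;x)-F(\cdot;x^*)]_s\le H\|x-x^*\|$ for all $x\in X$.
\end{assumption}

Whenever this assumption is used, we take a kernel with $\int z^jk(z)\,dz=0$ for all
integers $1\le j<s$. Every symmetric kernel qualifies when $s\le2$. Larger $s$
requires a signed kernel.

Assumption~\ref{as:growth} follows from the usual second-order conditions.

\begin{proposition}\label{prop:sosc}
Let $S=\{x^*\}$ and $p(x^*)=\alpha$. Suppose that, near $x^*$, the set $X$ is given
by finitely many inequalities $h_i\le0$ with $h_i(x^*)=0$, and that $f,p,h_i$ are
$C^2$. Let $\nabla p(x^*)$ and the $\nabla h_i(x^*)$ be linearly independent.
Suppose that $\mathcal L=f+\lambda(p-\alpha)+\sum_i\nu_ih_i$ satisfies
$\nabla\mathcal L(x^*)=0$ for some $\lambda>0$ and $\nu\ge0$, and that
$w^T\nabla^2\mathcal L(x^*)w>0$ for all $w\ne0$ with
\begin{equation}\label{eq:critical}
\nabla f(x^*)^Tw\le0,\qquad \nabla p(x^*)^Tw=0,\qquad \nabla h_i(x^*)^Tw\le0 .
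\end{equation}
Then Assumption~\ref{as:growth} holds with $\kappa=2$, and
$v(\alpha-\gamma)\le v^*+O(\gamma)$.
\end{proposition}

\begin{proof}
The implicit function theorem gives a $C^2$ curve $y(b)\in X$, for small $|b|$, with
$y(0)=x^*$, $p(y(b))=\alpha+b$, and $h_i(y(b))=0$. Along it,
$f(y(b))=\mathcal L(y(b))-\lambda b=v^*-\lambda b+O(b^2)$. This proves the last
claim. It also shows that solutions for risk levels $a\uparrow\alpha$ converge to
$x^*$.

Choose $w$ with $\nabla p(x^*)^Tw=1$ and $\nabla h_i(x^*)^Tw=-\tau<0$. For small
$\tau$ we have $\nabla f(x^*)^Tw=-\lambda+\tau\sum_i\nu_i<0$. Hence a short step
along $w$ from any point of $X$ near $x^*$ stays in $X$ and lowers $f$, at an
arbitrarily small increase of $p$. So $v$ is strictly decreasing on some interval
$[\alpha-a_0,\alpha]$.

Suppose that \eqref{eq:growth} fails with $K=j$ at a point $x_j$, for every $j$. Put
$r_j=\|x_j-x^*\|$ and $a_j=p(x_j)-\alpha$. Then $|a_j|<r_j/j$ and
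$R(x_j)<r_j^2/j^2$. Let $b_j=a_j-R(x_j)-r_j^2/j=O(r_j/j)$. Since
$p(x_j)-p(y(b_j))>R(x_j)$, we must have $f(x_j)\le f(y(b_j))$, and so
\[
f(x_j)+\lambda a_j\le v^*+O(r_j^2/j).
\]
Every cluster point of $(x_j)$ is therefore optimal, so $x_j\to x^*$. A cluster
point $w$ of $(x_j-x^*)/r_j$ satisfies \eqref{eq:critical}. The last display also
gives $\mathcal L(x_j)\le\mathcal L(x^*)+o(r_j^2)$. Thus
$w^T\nabla^2\mathcal L(x^*)w\le0$, a contradiction.
\end{proof}

\begin{example}[Joint constraints]
Let $C=\max_j\{a_j(x,\zeta)+\eta_j\}$, where $\eta$ is a nondegenerate Gaussian
vector independent of $\zeta$, and the $a_j(\cdot,\zeta)$ have a square-integrable
Lipschitz constant. Given $\zeta$, the density of $C$ is at most the sum of the
maxima of the densities of the $\eta_j$. Moreover,
$F(t;x)=\E\,\Psi(t\one-a(x,\zeta))$, where the distribution function $\Psi$ of
$\eta$ has bounded derivatives of every order. Hence Assumption~\ref{as:lip} holds
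with $B=1$, and Assumption~\ref{as:smooth} holds for every $s$.
\end{example}

\begin{example}[Growing dimension]\label{ex:gauss}
Let $C=\xi^Tx-1$ with $\xi$ standard normal in $\R^n$, $n\ge2$. Let $f(x)=-x_1$,
$\alpha<1/2$, $\varrho=1/\Phi^{-1}(1-\alpha)$, and
$X=\{\varrho/2\le\|x\|_2\le2\varrho\}$. Given $\xi^Tx=z\|x\|_2$, the means of
$\Lambda_{xy}^2$ and of $\Lambda^2=1+\|\xi\|_2^2$ are at most $2+z^2$ and $n+z^2$.
So Assumption~\ref{as:lip} holds with $B=n$. Proposition~\ref{prop:sosc} applies,
and $F(t;x)=\Phi((1+t)/\|x\|_2)$ is smooth. The quantities in
Assumptions~\ref{as:growth} and~\ref{as:smooth} depend on $x$ only through
$(x_1,\|x\|_2)$. Thus all constants other than $B$ are independent of $n$.
\end{example}

\section{Convergence rates and feasibility of the approximation}\label{sec:upper}

In this section, $c,c',c_1,\dots$ and $d_0$ are positive constants that depend only
on $D,\rho,\kappa,K,a_0,s,H$, and $k_\infty$. The value of $c$ may change between
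occurrences. For a confidence parameter $u\ge1$, put
\[
d=\frac{n\log(eB)+u}{N},\qquad
\sigma_\eps(r)^2=\frac{r^2}{\max\{r,\eps\}},\qquad
W_\eps=\hat p_\eps-\E\hat p_\eps .
\]

\subsection{Rate of convergence}

Smoothing lowers the variance of increments over a distance $r<\eps$ from order $r$
to order $r^2/\eps$. No differentiability of $C$ is needed for this. Write
$g_x=\Gamma_\eps(C(x,\xi))$.

\begin{lemma}\label{lem:var}
Under Assumption~\ref{as:lip}, for $x\in X$ and $r>0$, with $y$ ranging over $X$,
\[
\sup_{\|y-x\|\le r}\E(g_y-g_x)^2\le c_0\sigma_\eps(r)^2\quad(\eps\ge0),\qquad
\E\sup_{\|y-x\|\le r}(g_y-g_x)^2\le c_0B\sigma_\eps(r)^2\quad(\eps>0),
\]
where $c_0=32k_\infty^2\rho$. In particular, $\PP(I_x\ne I_y)\le c_0\|x-y\|$.
\end{lemma}

\begin{proof}
For the first bound let $\omega=|g_y-g_x|$ and $L=\Lambda_{xy}$. For the second let
$\omega=\sup_y|g_y-g_x|$ and $L=\Lambda$. Put $Y=C(x,\xi)$ and $h=\max\{r,\eps\}$.
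We have $\omega\le2k_\infty$ and, if $\eps>0$, $\omega\le k_\infty Lr/\eps$. Since
$L\ge1$, it follows that $\omega\le2k_\infty Lr/h$. If $|Y|>2h$ and $\omega\ne0$,
then $Lr\ge|Y|-\eps\ge|Y|/2$, because $\Gamma_\eps$ is constant on each side of
$[-\eps,\eps]$. Hence in all cases
\[
\omega\le\frac{4k_\infty Lr}{\max\{2h,|Y|\}} .
\]
The measure $A\mapsto\E[L^2\one(Y\in A)]$ has density at most $\rho$ in the first
case and $B\rho$ in the second. Finally, $\int\max\{2h,|z|\}^{-2}dz=2/h$.
\end{proof}

We use two standard inequalities. Let $\mathcal G$ be a countable class of
measurable functions with $|g|\le M$ and $\E g^2<\sigma^2$. Let $\mathcal N(t)$ be
the number of brackets of $L^2$-size $t$ needed to cover it, and put
\[
\mathcal J=\int_0^\sigma\sqrt{1+\log\mathcal N(t)}\,dt,\qquad
Z=\sup_{g\in\mathcal G}\Big|\frac1N\sum_i g(\xi_i)-\E g\Big| .
\]
By \cite[Lemma 3.4.2]{VW} and Talagrand's inequality in the form of \cite{B}, with a
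universal constant $c$,
\begin{equation}\label{eq:tools}
\E Z\le c\Big(\frac{\mathcal J}{\sqrt N}+\frac{M\mathcal J^2}{\sigma^2N}\Big),\qquad
\PP\Big(Z>2\E Z+c\,\sigma\sqrt{\frac uN}+\frac{cMu}{N}\Big)\le e^{-u}.
\end{equation}

\begin{lemma}\label{lem:mod}
Under Assumption~\ref{as:lip}, fix $\bar x\in X$, $r>0$, and $\eps\ge0$. With
probability at least $1-e^{-u}$,
\[
|W_\eps(x)-W_\eps(\bar x)|\le c\big(\sigma_\eps(r)\sqrt d+d\big)
\qquad\text{for all }x\in X\text{ with }\|x-\bar x\|\le r .
\]
\end{lemma}

\begin{proof}
Let $\eps>0$ and consider the functions $g_x-g_{\bar x}$. By continuity we may
restrict $x$ to a countable dense set. Take $M=2k_\infty$ and
$\sigma=2\sqrt{c_0}\,\sigma_\eps(r)$. For $z\in(0,1]$, the set
$\{x\in X:\|x-\bar x\|\le r\}$ contains a $(z^2r/B)$-net with at most $(3B/z^2)^n$
points. For a net point $y$, let $\omega_y$ be the supremum of $|g_x-g_y|$ over its
ball. The brackets $g_y-g_{\bar x}\pm\omega_y$ cover the class. Since
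$\sigma_\eps(r)^2/r$ is nondecreasing, Lemma~\ref{lem:var} bounds their size by
$2\sqrt{c_0B}\,\sigma_\eps(z^2r/B)\le z\sigma$. Therefore
$\mathcal J\le c\sigma\sqrt{n\log(eB)}$, and \eqref{eq:tools} gives the claim.

For $\eps=0$, apply this result to the kernel $\one_{[0,1]}$ and the bandwidths
$1/j$. For that kernel $W_{1/j}\to W_0$ pointwise, so the supremum for $W_0$ is at
most the lower limit of the suprema for $W_{1/j}$. As $\sigma_{1/j}\le\sigma_0$,
Fatou's lemma completes the proof.
\end{proof}

The error of the approximation is governed by the radius
\begin{equation}\label{eq:r}
r_\eps=\eps^{s/(\kappa-1)}
+\min\big\{d^{1/(2\kappa-1)},\ (d/\eps)^{1/(2\kappa-2)}\big\},
\end{equation}
where $d/0=\infty$. The next lemma compares \eqref{eq:saa} with the true problem at a
shifted risk level. It holds for all $\delta$ on a single event, so $\delta$ may
depend on the data.

\begin{lemma}\label{lem:key}
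Let Assumptions~\ref{as:lip}--\ref{as:smooth} hold, and let $0\le\eps\le1$ and
$d\le1$. Put $\mu=\hat p_\eps(x^*)-\alpha$ and $\Delta=c_1r_\eps^\kappa$, for a
suitable constant $c_1$. With probability at least $1-e^{-u}$, we have
$|\mu|\le c_1(\eps^s+\sqrt{u/N})$, and the following hold for all $\delta\in\R$.
\begin{enumerate}
\item[(a)] Every $x\in S_{\eps,\delta}$ satisfies
$R(x)\le|p(x)-\alpha|^\kappa+\Delta$.
\item[(b)] Every $x\in S_{\eps,\delta}$ satisfies
$|\hat p_\eps(x)-p(x)-\mu|\le\frac12|p(x)-\alpha|^\kappa+\Delta$.
\item[(c)] If $0\le a<a_0$ and $\delta-\mu\ge\alpha-a/2+\Delta$, then
$S_{\eps,\delta}\neq\emptyset$, and its elements satisfy $f(x)\le v(\alpha-a)$ and
$p(x)\ge\alpha-a$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $r=r_\eps$. By \eqref{eq:r}, $r\ge d^{1/(2\kappa-2)}$, and at least one of
$d\le r^{2\kappa-1}$ and $d\le\eps r^{2\kappa-2}$ holds. Since $\kappa\ge2$, we get
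\begin{equation}\label{eq:rfacts}
\eps^s\le\min\{r,r^{\kappa-1}\},\qquad \sqrt d\le r\le2,\qquad
\sigma_\eps(r)\sqrt d+d\le2r^\kappa .
\end{equation}
Let $\mathcal E=\hat p_\eps-p=W_\eps+b$, where
$b(x)=F(0;x)-\int k(z)F(\eps z;x)\,dz$. Note that $\mathcal E(x^*)=\mu$.
Assumption~\ref{as:smooth} and the vanishing moments of $k$ give
\[
|b(x^*)|\le c\eps^s,\qquad
|b(x)-b(x^*)|\le c\eps^s\|x-x^*\|\le cr^{\kappa-1}\|x-x^*\| .
\]
Hoeffding's inequality then yields the bound on $\mu$, except with probability
$e^{-u}/2$.

Apply Lemma~\ref{lem:mod} at $x^*$ with radius $2^jr$ and confidence parameter
$u+j+2$, for all $j\ge0$. The failure probabilities sum to less than $e^{-u}/2$.
Since $\sigma_\eps(2^jr)\le2^j\sigma_\eps(r)$, the $j$th bound is at most
$c(j+2)2^jr^\kappa\le c\,2^{3j/2}r^\kappa$ by \eqref{eq:rfacts}. Using the smallest of
these balls that contains $x$, and adding the bias, we obtain
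\[
|\mathcal E(x)-\mu|\le cr^\kappa\big(1+\|x-x^*\|/r\big)^{3/2}
\qquad\text{for all }x\in X .
\]
Let $\tau=2^{-\kappa-3}$. Because $\kappa>3/2$, the right side is at most
$\tau(2K)^{-\kappa}\|x-x^*\|^\kappa+c'r^\kappa$. By \eqref{eq:growth},
\begin{equation}\label{eq:absorb}
|\mathcal E(x)-\mu|\le\tau\big(R(x)+|p(x)-\alpha|^\kappa\big)+c'r^\kappa
\qquad\text{for all }x\in X .
\end{equation}
Take $c_1\ge8c'$. The rest of the proof is deterministic.

(a) Write $R=R(x)$ and $t=|p(x)-\alpha|$, and assume $R>0$. Choose $y$ with
$f(y)<f(x)$ and $R/2\le p(x)-p(y)\le R$. Every point cheaper than $y$ is cheaper than
$x$, so $R(y)\le R$. Also $|p(y)-\alpha|^\kappa\le(t+R)^\kappa\le2^\kappa(t^\kappa+R)$,
since $R\le1$. Optimality of $x$ forces $\hat p_\eps(y)>\delta\ge\hat p_\eps(x)$.
Hence \eqref{eq:absorb} gives
\[
R/2\le\mathcal E(y)-\mathcal E(x)\le\tau2^{\kappa+1}(R+t^\kappa)+2c'r^\kappa
=\tfrac14(R+t^\kappa)+2c'r^\kappa ,
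\]
that is, $R\le t^\kappa+8c'r^\kappa$.

(b) Insert the last inequality into \eqref{eq:absorb}.

(c) Let $y$ attain $v(\alpha-a)$, and put $t=\alpha-p(y)\in[a,1]$. Since $R(y)=0$,
\eqref{eq:absorb} gives $\hat p_\eps(y)-\mu\le\alpha-t+t/2+\Delta\le\delta-\mu$. Thus
$y$ is feasible for \eqref{eq:saa}, and every solution satisfies
$f(x)\le v(\alpha-a)$. Now apply \eqref{eq:binding}.
\end{proof}

We can now state the quantitative form of \cite[Theorem 3.5]{PLW}.

\begin{theorem}[Rate of convergence]\label{thm:rate}
Let Assumptions~\ref{as:lip}--\ref{as:smooth} hold, let $0\le\eps\le1$ and $d\le1$,
and suppose that $\gamma_\eps:=2c_1(\eps^s+\sqrt{u/N}+r_\eps^\kappa)<a_0$. With
probability at least $1-e^{-u}$, the set $S_{\eps,\alpha}$ is nonempty and each of
its elements satisfies
\[
\|x-x^*\|\le cr_\eps,\qquad R(x)\le cr_\eps^\kappa,\qquad
|p(x)-\alpha|\le\gamma_\eps\le cr_\eps,
\]
and $v(\alpha+\gamma_\eps)\le f(x)\le v(\alpha-\gamma_\eps)$.

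In particular, let $\frac12d^{1/(2s+1)}\le\eps\le d^{1/(2s+1)}$ if $s>\kappa-1$, and
$\eps\le d$ otherwise. Then $r_\eps\le3d^\vartheta$, so for $d\le d_0$, with the same
probability,
\[
\|x-x^*\|\le c\Big(\frac{n\log(eB)+u}{N}\Big)^{\vartheta},\qquad
R(x)\le c\Big(\frac{n\log(eB)+u}{N}\Big)^{\kappa\vartheta}.
\]
\end{theorem}

\begin{proof}
On the event of Lemma~\ref{lem:key} we have $2(|\mu|+\Delta)\le\gamma_\eps$.
Part (c) with $a=\gamma_\eps$ shows that solutions exist, and that they satisfy
$f(x)\le v(\alpha-\gamma_\eps)$ and $p(x)\ge\alpha-\gamma_\eps$. If
$t=p(x)-\alpha>0$, part (b) gives
$\alpha\ge\hat p_\eps(x)\ge\alpha+t/2-|\mu|-\Delta$, so $t\le\gamma_\eps$. This also
implies $f(x)\ge v(\alpha+\gamma_\eps)$. By \eqref{eq:rfacts},
$\gamma_\eps\le cr_\eps$. Part (a) now bounds $R(x)$, and \eqref{eq:growth} bounds
$\|x-x^*\|$. The last statement follows by substituting $\eps$ into \eqref{eq:r}.
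\end{proof}

For $\eps\le d$ we always have $r_\eps\le2d^{1/(2\kappa-1)}$. Thus, when
$s=\kappa=2$, the bounds on the distance and the frontier gap are $d^{1/3}$ and
$d^{2/3}$ without smoothing, and $d^{2/5}$ and $d^{4/5}$ with $\eps=d^{1/5}$.

\subsection{Finite sample feasibility and optimality of a calibrated solution}

The solutions in Theorem~\ref{thm:rate} may be slightly infeasible. To correct this,
we estimate the shift $\mu$ on a pilot sample, solve again at corrected risk levels,
and validate the results. Each candidate is compared with one reference point, which
avoids a logarithmic loss from the number of candidates.

\begin{algorithm}\label{alg}
The inputs are $u\ge1$ and three independent samples: the $N$ scenarios in
\eqref{eq:saa}, a pilot sample, and a validation sample. The last two have size
$N'\ge N$, and $p^{\rm pil}(x)$ and $p^{\rm val}(x)$ denote their averages of $I_x$.
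Let $\mathcal T=\{2^i/N:i=0,1,\dots\}\cap(0,1]$ and
$\ell=(u+\log(5|\mathcal T|^2))/N'$.
\begin{enumerate}
\item For each $\eps\in\mathcal T$, select $x_\eps\in S_{\eps,\alpha}$, or any point
of $X$ if this set is empty. Put
$\hat\mu_\eps=\hat p_\eps(x_\eps)-p^{\rm pil}(x_\eps)$ and $x^\circ=x_{1/N}$.
\item For each $(\eps,\beta)\in\mathcal T^2$, select a candidate from
$S_{\eps,\,\alpha+\hat\mu_\eps-\beta}$ if this set is nonempty.
\item For each candidate $x$, let $q^{\rm val}(x)$ be the validation average of
$|I_x-I_{x^\circ}|$. Accept $x$ if $p^{\rm val}(x)+m(x)\le\alpha$, where
\[
m(x)=\sqrt{2u/N'}+2\sqrt{\ell\,q^{\rm val}(x)}+4\ell .
\]
\item Return the cheapest accepted candidate, if there is one.
\end{enumerate}
All selections are measurable. The points $x_\eps$ depend only on the scenarios, and
the candidates do not depend on the validation sample.
\end{algorithm}

The algorithm solves $O(\log^2N)$ problems of the form \eqref{eq:saa}. Once the
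kernel is fixed, it uses none of the parameters in
Assumptions~\ref{as:lip}--\ref{as:smooth}.

\begin{theorem}[Feasibility and optimality]\label{thm:alg}
Algorithm~\ref{alg} has the following properties.
\begin{enumerate}
\item[(a)] For every distribution of $\xi$, the probability that it returns a point
with $p(x)>\alpha$ is at most $e^{-u}$.
\item[(b)] Assume only, as in \cite[Theorem 3.5]{PLW}, that each $C(x,\xi)$ has a
continuous distribution and that some point of $S$ is a limit of points of $X$ with
$p<\alpha$. Draw the scenarios from one i.i.d.\ sequence and take $u=2\log N$. Almost
surely, it returns a feasible point $\hat x_N$ for all large $N$, with
$f(\hat x_N)\to v^*$ and $\operatorname{dist}(\hat x_N,S)\to0$.
\item[(c)] Let Assumptions~\ref{as:lip}--\ref{as:smooth} hold and $d\le d_0$. With
probability at least $1-4e^{-u}$, it returns a $\gamma$-optimal point with
\[
\gamma=c\big(\sqrt{u/N'}+d^{\kappa\vartheta}\big).
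\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Condition on the scenarios and the pilot sample. By Hoeffding's inequality,
$|p^{\rm val}(x^\circ)-p(x^\circ)|\le\sqrt{2u/N'}$, except with probability
$2e^{-4u}\le e^{-u}/5$. For a candidate $x$, put $V=I_x-I_{x^\circ}$ and
$q(x)=\E|V|=\E V^2$. By Bernstein's inequality, the validation averages of $V$ and
$|V|$ are both within $\sqrt{2q\ell}+2\ell/3$ of their means, except with probability
$4e^{-N'\ell}$. Over all candidates these probabilities sum to at most $4e^{-u}/5$.

Since $\sqrt{2q\ell}\le q/2+\ell$, the bound for $|V|$ gives $q\le2q^{\rm val}+4\ell$
and $q^{\rm val}\le2q+2\ell$. Hence
$\sqrt{2q\ell}+2\ell/3\le2\sqrt{\ell q^{\rm val}}+4\ell$. With probability at least
$1-e^{-u}$, all candidates therefore satisfy
\begin{equation}\label{eq:val}
|p^{\rm val}(x)-p(x)|\le m(x),\qquad q^{\rm val}(x)\le2q(x)+2\ell .
\end{equation}
On this event every accepted candidate is feasible.

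(b) We first repeat the argument of \cite[Theorem 3.4]{PLW}. The bounded function
$(x,\eps)\mapsto\Gamma_\eps(C(x,\xi))$ is almost surely continuous at each fixed point
of the compact set $X\times[0,1]$, because $\PP(C(x,\xi)=0)=0$. For such functions the
expectation is continuous and the sample averages converge uniformly, almost surely
\cite[Theorem 7.53]{SDR}. Thus $\sup_X|\hat p_{1/N}-p|\to0$. By Hoeffding's inequality
and the Borel--Cantelli lemma, almost surely $\hat\mu_{1/N}\to0$ and \eqref{eq:val}
holds for all large $N$. Also $m\to0$ uniformly.

Fix $y\in X$ with $p(y)=\alpha-3\tau<\alpha$. For large $N$, take $\eps=1/N$ and
$\beta\in\mathcal T\cap[\tau,2\tau)$. Then $y$ is feasible for the corresponding
problem in step 2. Its candidate $x$ satisfies $f(x)\le f(y)$ and
$p(x)\le\alpha-\tau+o(1)$, so it is accepted. Hence $\hat x_N$ eventually exists, is
feasible, and has $f(\hat x_N)\le f(y)$. The infimum of $f(y)$ over such $y$ is $v^*$.
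So $f(\hat x_N)\to v^*$, and all cluster points of $(\hat x_N)$ lie in $S$.

(c) The grid $\mathcal T$ contains a bandwidth $\eps$ as in the last part of
Theorem~\ref{thm:rate}. We work on the intersection of four events: those of
Lemma~\ref{lem:key} for $\eps$ and for $1/N$, the event \eqref{eq:val}, and the event
$|p^{\rm pil}(x_\eps)-p(x_\eps)|\le\sqrt{2u/N'}$. It has probability at least
$1-4e^{-u}$. For small $d_0$, the conclusions of Theorem~\ref{thm:rate} hold on it for
both bandwidths. Below, $\mu$ and $\Delta$ refer to $\eps$.

Put $\zeta=\sqrt{u/N'}+d^{\kappa\vartheta}$ and $\bar r=d^{1/(2\kappa-1)}$. Then
$1/N\le\zeta\le2\sqrt d$. Lemma~\ref{lem:key}(b) and
$|p(x_\eps)-\alpha|\le cr_\eps$ give
\[
|\hat\mu_\eps-\mu|+\Delta\le c_2\zeta .
\]
Let $A\ge\max\{1,2c_2\}$ be a constant to be fixed below. Since $2\kappa-1>2$, we can
choose $d_0$, depending on $A$, so that $6A\zeta\le\bar r<a_0$. Pick
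$\beta\in\mathcal T\cap[A\zeta,2A\zeta)$. The level $\delta=\alpha+\hat\mu_\eps-\beta$
satisfies
\[
\alpha-\tfrac32\beta+\Delta\ \le\ \delta-\mu\ \le\ \alpha-\tfrac12\beta-\Delta .
\]
By Lemma~\ref{lem:key}(c), the candidate $x$ for $(\eps,\beta)$ exists, with
$f(x)\le v(\alpha-3\beta)$ and $t:=p(x)-\alpha\ge-3\beta$. By
Lemma~\ref{lem:key}(b), $t-|t|/2\le-\beta/2$, so $t\le-\beta/3$.

It remains to show that $x$ is accepted. The constants in this paragraph do not
depend on $A$. Since $|t|\le\bar r$, Lemma~\ref{lem:key}(a) and \eqref{eq:growth} give
$\|x-x^*\|\le c\bar r$. Theorem~\ref{thm:rate} gives $\|x^\circ-x^*\|\le c\bar r$.
Thus $q(x)\le c\bar r$ by Lemma~\ref{lem:var}. Since $u\le N\le N'$, we have
$\ell\le c(u+\log N)/N'\le c\sqrt{u/N'}$. So \eqref{eq:val} yields
\[
m(x)\le c\sqrt{u/N'}+c\sqrt{\bar r\log N/N'} .
\]
If $d\le N^{-1/4}$, then $\bar r\log N\le c$. Otherwise
$\sqrt{\log N/N'}\le cN^{-1/4}\le cd\le cd^{\kappa\vartheta}$. In both cases
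$m(x)\le c_3\zeta$.

Now fix $A\ge6c_3$. Then $p^{\rm val}(x)+m(x)\le\alpha-\beta/3+2c_3\zeta\le\alpha$, so
$x$ is accepted. The output is feasible and costs at most
$v(\alpha-3\beta)\le v(\alpha-6A\zeta)$.
\end{proof}

The proof of (a) does not use optimality, so (a) also holds when a local solver
produces the candidates. By (c), with $B=1$, a $\gamma$-optimal point is found from
\begin{equation}\label{eq:complexity}
O\big(u\gamma^{-2}+n\gamma^{-1/(\kappa\vartheta)}\big)
\end{equation}
samples. Only $O((n+u)\gamma^{-1/(\kappa\vartheta)})$ of them enter an optimization
problem. For $\kappa=2$, the exponent $1/(\kappa\vartheta)$ equals $1+1/(2s)$, which
is $5/4$ for the kernel of \cite{PLW}.

\section{Lower Bounds}\label{sec:lower}

We first show that the rates of Section~\ref{sec:upper} cannot be improved by any
method. We then show that the unsmoothed approximation fails to reach them on
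individual instances.

\subsection{Arbitrary methods}

A \emph{method} is a possibly randomized rule that receives $X,f,C,\alpha$, and $N$
samples, and returns a point $\tilde x\in X$.

\begin{theorem}[Minimax optimality]\label{thm:minimax}
Fix $\alpha\in(0,1)$, $s\ge1$, and $\kappa\ge2$. There are constants
$D,\rho,K,a_0,H,c,d_0>0$, depending only on $\alpha,s,\kappa$, with the following
property. Let $n\ge2$, $u\ge3$, and $(n+u)/N\le d_0$. Consider the problems that
satisfy Assumptions~\ref{as:lip}--\ref{as:smooth} with these constants, $B=1$, and the
maximum norm. For every method:
\begin{enumerate}
\item[(a)] on some such problem, $\|\tilde x-x^*\|\ge c(n/N)^\vartheta$ with
probability at least $1/4$;
\item[(b)] on some such problem, with probability greater than $e^{-u}$, the point
$\tilde x$ is not $\gamma$-optimal for
$\gamma=c\big(\sqrt{u/N}+(n/N)^{\kappa\vartheta}\big)$.
\end{enumerate}
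\end{theorem}

\begin{proof}
We use the standard reduction to hypothesis testing \cite[Chapter 2]{T09}. Let
$x=(y,z)\in X=[-1,1]^{n-1}\times[-1,1]$ and $f(x)=z$. Put $T=5/\min\{\alpha,1-\alpha\}$
and $a_0=1/(2T)$. Under a reference distribution $P_0$, let $U$ be uniform on
$[-(1-\alpha)T,\alpha T]$. Then $P_0(U>w)=\alpha-w/T$ for $|w|\le5$.

\emph{Step 1: a family of problems.} Put
\[
r=\Big(\frac n{20N}\Big)^{\vartheta},\qquad g=r^{\kappa-1},\qquad
h=\max\{r,g^{1/s}\} .
\]
For small $d_0$ we have $r\le1/2$, and \eqref{eq:theta} gives
$g^2h=r^{1/\vartheta}=n/(20N)$. For $j\in\{-1,1\}^{n-1}$, let
$b_j(y)=[r-\|y-rj\|]^+$, and let $q(y)=([\|y\|-2r]^+)^\kappa$. Where $b_j>0$, all the
other $b_i$ and $q$ vanish. Under $P_0$, let $\xi=(U,(\eta_j)_j)$, with uniform signs
$\eta_j$ that are independent of each other and of $U$. Define
\[
C(x,\xi)=U+q(y)+\sum_j\eta_jb_j(y)-z .
\]
Fix a smooth $\psi:\R\to[0,1]$ that equals $1$ on $[-2,2]$ and vanishes outside
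$[-3,3]$. Let $P_j$ have density $1-g\eta_j\psi(U/h)$ with respect to $P_0$. Averaging
over the signs shows that, under $P_j$ and for $|t|\le1$,
\begin{equation}\label{eq:Fj}
1-F(t;x)=\alpha+\frac{q(y)-z-t-G(t+z,b_j(y))}{T},\qquad
G(w,b)=\frac g2\int_{w-b}^{w+b}\psi(w'/h)\,dw' .
\end{equation}
The function $G$ is nondecreasing in $b$. For $0\le b\le r$ we have
$0\le G(w,b)\le gb$, with $G(w,b)=gb$ when $|w|\le h$.

\emph{Step 2: the assumptions hold under each $P_j$.} The function $C$ is
$(\kappa+3)$-Lipschitz in $x$. Since $P_j\le2P_0$, its density is at most $2/T$. This
gives Assumption~\ref{as:lip}.

Let $\varphi(z)=z+G(z,r)$. Then $\varphi'\ge1/2$, $\varphi(-r^\kappa)=0$, and
$\varphi(0)=r^\kappa$. By \eqref{eq:Fj}, $\min_yp(y,z)=\alpha-\varphi(z)/T$, attained
at $y=rj$. Hence $v(\alpha-a)=\varphi^{-1}(Ta)$ for $0\le a\le a_0$, so $v$ is strictly
decreasing there. Put $z^*=-r^\kappa$ and $x^*=(rj,z^*)$.

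If $z=-1$, then $p(x)-\alpha\ge1/(2T)$ and \eqref{eq:growth} holds with $K=4T$. If
$z>-1$, then
\[
TR(x)=q(y)+G(z,r)-G(z,b_j(y)),\qquad \varphi(z)=T\big(R(x)-p(x)+\alpha\big).
\]
The second identity gives $|z-z^*|\le2T(R(x)+|p(x)-\alpha|)$. Put $\omega=\|y-rj\|$.
The first identity gives $\omega\le3r+(TR(x))^{1/\kappa}$. If $|z|>h$, then
$|z-z^*|\ge r/2$, so $\omega\le6|z-z^*|+(TR(x))^{1/\kappa}$. If $|z|\le h$, then
$TR(x)\ge g\min\{\omega,r\}\ge\min\{\omega,r\}^\kappa$, so
$\omega\le4(TR(x))^{1/\kappa}$. Since $R\le R^{1/\kappa}$,
Assumption~\ref{as:growth} follows with $K$ depending only on $T$.

Both partial derivatives of $G$, as functions of $w$, are $g/2$ times a sum or
difference of two translates of $\psi(\cdot/h)$. Their Taylor polynomials of degree
$\lceil s\rceil-1$, at any point, therefore have remainder at most
$c_\psi g|t/h|^s\le c_\psi|t|^s$ at increment $t$, where $c_\psi$ depends only on
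$\psi$ and $s$. Integrating along a segment in $(z,b)$ gives
\[
[G(\cdot+z,b)-G(\cdot+z',b')]_s\le c_\psi\big(|z-z'|+|b-b'|\big).
\]
Since $G(\cdot,0)=0$ and $|b_j(y)-r|\le\|y-rj\|$, formula \eqref{eq:Fj} yields
Assumption~\ref{as:smooth}.

\emph{Step 3: the index $j$ cannot be identified.} We have
$\chi^2(P_j\|P_0)\le6g^2h/T\le n/(20N)$. The $2^{n-1}$ events
$A_j=\{b_j(\tilde y)>0\}$ are disjoint. Two applications of the Cauchy--Schwarz
inequality give
\[
2^{1-n}\sum_jP_j^N(A_j)\le2^{1-n}\sum_j\sqrt{e^{n/20}P_0^N(A_j)}
\le\sqrt{e^{n/20}\,2^{1-n}}<\tfrac34 .
\]
So for some $j$, the event $A_j$ fails with $P_j^N$-probability at least $1/4$. When
it fails, $\|\tilde x-x^*\|\ge r$, which proves (a). Moreover, feasibility of
$\tilde x$ then forces $\tilde z\ge0>v(\alpha-r^\kappa/(2T))$ by \eqref{eq:Fj}. Thus
$\tilde x$ is not $r^\kappa/(2T)$-optimal.

\emph{Step 4: the term $\sqrt{u/N}$.} Now take $C(x,U)=U+\|y\|^\kappa-z$. For
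$0\le\tau\le1/(4T)$, define $Q_\tau$ by raising the uniform density of $U$ by $\tau$ on
$[4,5]$ and lowering it by $\tau$ on $[-5,-4]$. Under $Q_\tau$,
\[
1-F(t;x)=\alpha+\tau+(\|y\|^\kappa-z-t)/T,\qquad
v(\alpha-a)=T(\tau+a),\qquad x^*=(0,T\tau).
\]
For $z>-1$ we have $TR(x)=\|y\|^\kappa$ and $z-T\tau=T(R(x)-p(x)+\alpha)$. For $z=-1$
we have $p(x)-\alpha\ge1/T$. So all three assumptions hold.

A $(\tau/2)$-optimal point has $z\le T\tau/2$ under $Q_0$ and $z\ge T\tau$ under
$Q_\tau$. Take $\tau=\sqrt{u/(4TN)}$. Then
$\mathrm{KL}(Q_\tau^N\|Q_0^N)\le N\chi^2(Q_\tau\|Q_0)=2NT\tau^2=u/2$. The two error
probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$
\cite[Lemma 2.6]{T09}. Hence, under one of the two distributions, $\tilde x$ fails to
be $(\tau/2)$-optimal with probability at least $\frac14e^{-u/2}>e^{-u}$. Using
whichever of Steps 3 and 4 gives the larger tolerance proves (b).
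\end{proof}

The sample complexity \eqref{eq:complexity} is therefore optimal in $\gamma$, $n$,
and $u$ simultaneously. This is a statement about the whole class. A particular
constraint function or a parametric model may allow faster rates.

\subsection{The unsmoothed approximation}

The next result applies to a fixed problem. Its main hypothesis says that moving
tangentially to the constraint changes which scenarios are violated. It holds in
Example~\ref{ex:gauss}, with $w$ the second coordinate vector.

\begin{theorem}\label{thm:unsmoothed}
Let Assumptions~\ref{as:lip} and~\ref{as:growth} hold with $\kappa=2$. Let $x^*$ be
interior to $X$, let $f$ and $p$ be $C^2$ near $x^*$, and let $\nabla f(x^*)\ne0$.
Suppose that some unit vector $w$ satisfies
\begin{equation}\label{eq:nondeg}
\nabla f(x^*)^Tw=\nabla p(x^*)^Tw=0,\qquad
\liminf_{t\downarrow0}t^{-1}\PP(I_{x^*+tw}\ne I_{x^*})>0 .
\end{equation}
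For every $\eta\in(0,1)$ there is $\theta>0$ such that, for all large $N$, the
following holds with probability at least $1-\eta$. For every $\delta$, every
$x\in S_{0,\delta}$ satisfies $\|x-x^*\|>\theta N^{-1/3}$ and is not $\gamma$-optimal
for $\gamma=\theta^2N^{-2/3}/(4K^2)$.
\end{theorem}

\begin{proof}
In this proof, constants may depend on the problem. Fix $w'$ with
$\nabla f(x^*)^Tw'=1$. By \eqref{eq:nondeg}, if $\|x-x^*\|\le t$, then $f$ and $p$
change by $O(t^2)$ between $x$ and $x+tw$. Hence there are $M,M'>0$ such that, for
small $t>0$ and $\|x-x^*\|\le t$,
\begin{equation}\label{eq:competitor}
y=x+tw-Mt^2w'\in X,\qquad f(y)<f(x),\qquad p(y)\le p(x)+M't^2 .
\end{equation}
We show that, near $x^*$, one of these cheaper points also has a smaller empirical
risk than $x$.

Let $h=N^{-1/3}$ and $\tau_i=\tau_0\omega^i$ for $i=1,\dots,L$, with $L$, $\omega<1$,
and $\tau_0$ to be chosen. Put $x_i=x^*+\tau_ihw$ and $V_i=I_{x_i}-I_{x^*}$. Then
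$\E V_i=O(h^2)$. By \eqref{eq:nondeg} and Lemma~\ref{lem:var}, there is $c_4>0$,
independent of these choices, such that for large $N$
\[
c_4\tau_ih\le\operatorname{Var}V_i\le\E|V_i|\le c_0\tau_ih .
\]
For $i<j$ we have $|\E V_iV_j|\le\E|V_j|$. So the correlations of the $V_i$ are at
most $(c_0/c_4)\sqrt\omega+o(1)$ in absolute value.

Choose $L$ with $\Phi(1)^L<\eta/4$. Then choose $\omega$ so small that every centered
Gaussian vector with unit variances and correlations at most $(c_0/c_4)\sqrt\omega$ in
absolute value lies in $[-1,\infty)^L$ with probability less than $\eta/3$. The $V_i$
are bounded and $N\operatorname{Var}V_i\to\infty$. The Lindeberg central limit theorem
therefore applies along every subsequence on which the correlation matrices converge.
Since $h/N=h^4$, for large $N$, with probability at least $1-\eta/2$,
\begin{equation}\label{eq:dip}
W_0(x_i)-W_0(x^*)\le-\sqrt{c_4\tau_i}\,h^2\qquad\text{for some }i\le L .
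\end{equation}
Choose $\tau_0$ so that $M'\tau^2\le\frac12\sqrt{c_4\tau}$ for $0<\tau\le\tau_0$.

Let $0<\theta\le\tau_L$. Apply Lemma~\ref{lem:mod} to the balls of radius $2\theta h$
around $x^*,x_1,\dots,x_L$. With probability at least $1-\eta/2$, on each ball $W_0$
differs from its value at the center by at most $c_5(\sqrt\theta+h)h^2$. Here $c_5$
does not depend on $\theta$ or $N$.

On both events, let $\|x-x^*\|\le\theta h$. Take $i$ from \eqref{eq:dip}, and take $y$
from \eqref{eq:competitor} with $t=\tau_ih$. For large $N$ we have
$\|y-x_i\|\le2\theta h$, and therefore
\[
\hat p_0(y)-\hat p_0(x)\le
\Big(-\tfrac12\sqrt{c_4\tau_L}+2c_5(\sqrt\theta+h)\Big)h^2 .
\]
This is negative for small $\theta$ and large $N$. Since $f(y)<f(x)$, the point $x$
belongs to no $S_{0,\delta}$.

Finally, let $x$ be $\gamma$-optimal with $\gamma<a_0$. By \eqref{eq:binding},
$|p(x)-\alpha|\le\gamma$. Every cheaper point has risk greater than $\alpha-\gamma$,
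so $R(x)\le\gamma$. Then \eqref{eq:growth} gives
$\|x-x^*\|\le2K\sqrt\gamma=\theta h$, which proves the last claim.
\end{proof}

Suppose that such an instance is also smooth of order $s=2$. To produce a
$\gamma$-optimal solution, the unsmoothed problem needs at least of order
$\gamma^{-3/2}$ scenarios, even if its risk level is tuned with exact knowledge of
$p$. By Theorem~\ref{thm:alg}(c), the smoothed problem needs only $O(\gamma^{-5/4})$
scenarios. This separation holds when both problems are solved to global optimality.

\section{Summary}\label{sec:summary}

We replaced the consistency theorem of \cite{PLW} by finite sample bounds that hold
for every bandwidth. Under growth of order $\kappa$ and smoothness of order $s$, the
best bandwidth gives the minimax error $(n/N)^\vartheta$ for the solution. A
tuning-free calibration gives feasibility with the minimax conservatism
$\sqrt{u/N}+(n/N)^{\kappa\vartheta}$. In the standard case $s=\kappa=2$, smoothing
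strictly improves the rate on every instance covered by
Theorem~\ref{thm:unsmoothed}. The rates require a unique solution and global
optimization of the sampled problems, and we have not optimized their dependence on
$\alpha$.

\end{document}
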